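\documentclass{iopart}

\usepackage{amssymb, amsthm, amsfonts}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}

\begin{document}

\title[Orientation maps and frames]{Generic quasi-periodic orientation maps and frames of coherent states in primary visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simple cells of the primary visual cortex analyse an image with Gaussian coherent states, but only one orientation is available at each position. We prove that such a reduced family can be a frame at any density above Landau's necessary bound. The cells sit on an arbitrary lattice, and their orientations are read from a finite sum of plane waves whose wave vectors satisfy explicit arithmetic conditions. Outside countable sets of values of the tuning parameter and of one amplitude, a single such family is a frame for every Paley-Wiener space whose compact spectrum has subcritical measure. For the random phase model, with a fixed subcritical spectrum and tuning outside a discrete set, all sufficiently fine nonresonant discretizations give frames. Their Gaussian limit is almost surely not a frame once the spectrum is sufficiently aliased by the lattice.
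\end{abstract}

\maketitle

\section{Introduction}

Coherent states are overcomplete, and a basic question is how many of them can be discarded without losing stable reconstruction. For functions on the plane with Fourier transform supported in a compact set $S$, Landau \cite{Landau} showed that stable sampling needs at least $|S|/4\pi^2$ samples per unit area. This condition is far from sufficient, since a lattice fails for suitable spectra of arbitrarily small measure. Sets that work for every compact spectrum of subcritical measure are called universal. Their existence was discovered by Olevskii and Ulanovskii \cite{OU}, and Matei and Meyer \cite{MM} proved that simple quasicrystals are universal.

The primary visual cortex (V1) poses a problem of this kind. Its simple cells are modeled by Gaussian coherent states \cite{Daugman}, and an orientation preference map (OPM) selects one orientation at each position. Barbieri, Citti, Sanguinetti and Sarti \cite{BCSS} showed that the responses at all positions and angles form a CR function on the Euclidean group $SE(2)$, and used this structure to recover the description of OPM by plane waves with random phases \cite{NW}. They also pointed out that V1 performs its coherent state analysis with only a two dimensional set of parameters. One would like to know whether the states that are left determine the image in a stable way, and how many cells this takes.

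The closest earlier work is due to Barbieri. In \cite{B21} he gave a reconstruction algorithm, proved its convergence in a finite setting under the assumption of uniqueness, and remarked on a resemblance between OPM and quasicrystals. In \cite{B26} he posed the discrete frame problem. For periodic maps with finitely many angles he reduced it to the spectra of a family of Gramian matrices, which he studied numerically, and he gave explicit sufficient conditions for a wavelet truncated in frequency. These results do not decide the frame property for the aperiodic maps produced by plane waves.

We show that generic maps of this type are universal. Put the cells on any lattice, and read their orientations from a finite sum of plane waves whose wave vectors satisfy the arithmetic conditions of Definitions \ref{def:adm} and \ref{def:nonres}. These conditions hold for almost all wave vectors on any given circle. Then, outside countable sets of values of the tuning parameter and of one amplitude, the cells form a frame for every compact spectrum of subcritical measure, whatever the phases. The positions are never perturbed, so the aliasing of the lattice is removed by the orientations alone. We also treat the random phase model of \cite{BCSS}, in which the amplitudes are prescribed. For a fixed subcritical spectrum and tuning outside a discrete set, its sufficiently fine nonresonant discretizations give frames. Its Gaussian limit almost surely does not, if the spectrum is sufficiently aliased.

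The proofs use the density of the space of images to which no cell responds, which we call the nullity. This is a von Neumann dimension; see \cite{ER,Persico} for related uses of translation hulls and invariant measures in necessary and critical density problems. We show that a map which fails to give a frame forces a definite amount of nullity. The nullity can be continued analytically in the parameters, by the subharmonicity of the Fuglede-Kadison determinant \cite{Brown}. In the spirit of Herman's method \cite{Herman}, we then compute it at complex values of the parameters, where the problem becomes one of polynomial interpolation or of Poisson sampling.

Section \ref{sec:general} contains the general theory. Theorem \ref{teo:gap} passes from small nullity to frames, and Theorem \ref{teo:linear} treats the maps whose angle is a linear function of position. Section \ref{sec:V1} applies these results to V1, with Theorem \ref{teo:main} on quasi-periodic maps and Theorem \ref{teo:random} on the random phase model.

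\section{Coherent states and stable sampling}\label{sec:general}

\subsection{Orientation maps as subsets of $\C^2$}

Fix a lattice $\Gamma\subset\R^2$ with $\rho$ points per unit area, and a half-open fundamental parallelogram $Q$. The dual lattice $\Gamma^*=\{\gamma:\gamma\cdot\Gamma\subset2\pi\Z\}$ has covolume $4\pi^2\rho$. We write $\T$ for the unit circle in $\C$ and $B_r$ for the closed disc of radius $r$ centered at the origin.

Let $\hat f(k)=\frac1{2\pi}\int e^{-ik\cdot x}f(x)dx$. For a compact set $S\subset\R^2$ put
\begin{displaymath}
PW_S=\{f\in L^2(\R^2):\mathrm{supp}\,\hat f\subset S\},\qquad D(S)=\frac{|S|}{4\pi^2}.
\end{displaymath}
If $S\subset B_R$, every $g\in PW_S$ is entire and satisfies
\begin{equation}\label{eq:growth}
|g(x)|\le D(S)^{1/2}e^{R|\mathrm{Im}\,x|}\|g\|,\qquad x\in\C^2 .
\end{equation}
As in \cite{BCSS}, the coherent states of size $\sigma>0$ and tuning $\lambda>0$ are
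\begin{displaymath}
\psi_{q,\theta}(x)=\frac1{\sigma\sqrt\pi}\,e^{ip\cdot(x-q)}e^{-\frac{|x-q|^2}{2\sigma^2}},\qquad\sigma^2p=\lambda(\cos\theta,\sin\theta).
\end{displaymath}

\begin{defi}
Fix $N\in\{1,2\}$. A map is an element $w\in\T^\Gamma$, and its hull is the closure of its $\Gamma$-translates in the product topology. Its system of cells is
\begin{displaymath}
\G(w)=\{\psi_{q,\theta}:q\in\Gamma,\ e^{iN\theta}=w_q\}.
\end{displaymath}
We call $\G(w)$ a frame for $PW_S$ if, for some $0<c\le C<\infty$,
\begin{displaymath}
c\|f\|^2\le\sum_{\psi\in\G(w)}|\langle\psi,f\rangle|^2\le C\|f\|^2,\qquad f\in PW_S .
\end{displaymath}
We say that $w$ is a map of the field $z:\R^2\to\C$ if $z(q)=w_q|z(q)|$ for all $q\in\Gamma$.
\end{defi}

There are $N\rho$ cells per unit area. The case $N=1$ is the setting of \cite{B21,B26}, with one complex wavelet at each site. The case $N=2$ is that of an orientation $\theta=\frac12\arg z$, as in \cite{BCSS}. Since $\psi_{q,\theta+\pi}=\overline{\psi_{q,\theta}}$, it amounts to one even and one odd real cell at each site. If a site lies exactly at a pinwheel, that is at a zero of $z$, its orientation is arbitrary.

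For $u\in\C\setminus\{0\}$ let $e(u)=\left(\frac{u+u^{-1}}2,\frac{u-u^{-1}}{2i}\right)$, so that $e(e^{i\theta})=(\cos\theta,\sin\theta)$. For any complex $\lambda$ define
\begin{displaymath}
X_\lambda(w)=\{q-i\lambda e(u):q\in\Gamma,\ u^N=w_q\}\subset\C^2 .
\end{displaymath}
Let $T_{\lambda,w}g$ be the family of values of $g$ at these points, indexed by $(q,u)$. A measurable labelling of the roots makes it a sequence on $\Gamma$ with values in $\C^N$.

\begin{lem}\label{lem:basic}
Let $S$ be compact.
\begin{itemize}
\item[i)] For $v\in\ell^\infty(\Gamma,\C^2)$, the operator $g\mapsto(g(q+v_q))_q$ is bounded from $PW_S$ to $\ell^2(\Gamma)$. It is a holomorphic function of $v$ in operator norm.
\item[ii)] For $\lambda>0$, $\G(w)$ is a frame for $PW_S$ if and only if $T_{\lambda,w}$ is bounded below on $PW_S$. In that case the same holds for every map in the hull of $w$.
\end{itemize}
\end{lem}
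\begin{proof}
Restriction to $\Gamma$ is bounded on $PW_S$, and $\|\partial^\alpha g\|\le R^{|\alpha|}\|g\|$. So i) follows from the series $g(q+v_q)=\sum_\alpha v_q^\alpha\partial^\alpha g(q)/\alpha!$.

The relation $\hat g=e^{-\sigma^2|k|^2/2}\hat f$ defines an automorphism of $PW_S$, and Plancherel's theorem gives
\begin{equation}\label{eq:response}
\langle\psi_{q,\theta},f\rangle=2\sigma\sqrt\pi\,e^{-\lambda^2/2\sigma^2}\,g\big(q-i\lambda e(e^{i\theta})\big).
\end{equation}
This proves the equivalence in ii). By the series above and dominated convergence, $\|T_{\lambda,w}g\|$ is continuous in $w$ for each $g$. Hence a lower bound passes to the hull.
\end{proof}

The CR equation of \cite{BCSS} is the infinitesimal form of (\ref{eq:response}). It is this formula that allows us to give complex values to the angle and to the tuning.

\subsection{The nullity of a stationary map}

\begin{defi}
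For $X\subset\C^2$ let $\K_S(X)$ be the space of functions in $PW_S$ that vanish on $X$. The diagonal of its reproducing kernel is
\begin{displaymath}
K_X(x)=\max\{|g(x)|^2:g\in\K_S(X),\ \|g\|\le1\}\le D(S),\qquad x\in\R^2 .
\end{displaymath}
Put $\kappa_S(X)=\rho\int_QK_X(x)dx$. The nullity of a $\Gamma$-stationary random set $X$ is $\E\,\kappa_S(X)$. For an invariant probability measure $\mu$ on $\T^\Gamma$ we write
\begin{displaymath}
\nu_S(\lambda,\mu)=\int\kappa_S(X_\lambda(w))\,d\mu(w).
\end{displaymath}
\end{defi}

By stationarity, the nullity is zero exactly when $\K_S(X)=\{0\}$ almost surely.

\begin{lem}\label{lem:usc}
If every point of $X$ is a limit of points $x_j\in X_j$, then $\limsup\kappa_S(X_j)\le\kappa_S(X)$. Consequently the nullity is upper semicontinuous under weak convergence of $\mu$, and under convergence in law of stationary point processes in $\R^2$.
\end{lem}
\begin{proof}
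Fix $x$, and take extremal functions $g_j$ for $K_{X_j}(x)$. By (\ref{eq:growth}), a weakly convergent subsequence converges locally uniformly on $\C^2$, so its limit vanishes on $X$. Thus $\limsup K_{X_j}(x)\le K_X(x)$. The claims follow from Fatou's lemma and Skorokhod's representation theorem.
\end{proof}

We recall the standard algebra of covariant random operators \cite{LPV}. Suppose that $\Gamma$ acts on a probability space, preserving the measure. Let $\M$ consist of the bounded measurable families of operators on $PW_S\oplus\ell^2(\Gamma,\C^N)$ that are covariant under translations by $\Gamma$. Then $\M$ is a von Neumann algebra with the finite faithful normal trace
\begin{displaymath}
\tau(A)=\rho\,\E\,\mathrm{Tr}(1_QA1_Q).
\end{displaymath}
The projections on the two summands have traces $D(S)$ and $N\rho$. Any two projections satisfy $\tau(P\wedge P')+\tau(P\vee P')=\tau(P)+\tau(P')$.

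If $T\in\M$ maps the first summand to the second, let $\nu(T)$ be the trace of the projection on its kernel in $PW_S$. For a sampling operator this is the nullity of the sampling set. By polar decomposition, $D(S)-\nu(T)$ is the trace of the projection on the closure of the range. It follows that
\begin{equation}\label{eq:count}
\nu(T)\ge D(S)-N\rho,\qquad\nu(T)\le\nu(\widetilde T)\le\nu(T)+N\rho\varepsilon ,
\end{equation}
where $\widetilde T$ is obtained by discarding the samples at a stationary set of sites that contains the origin with probability $\varepsilon$. The first inequality gives Landau's condition in the present setting.

\begin{cor}\label{cor:landau}
If $\G(w)$ is a frame for $PW_S$, then $D(S)\le N\rho$.
\end{cor}
\begin{proof}
The hull of $w$ is compact, so it carries an invariant probability measure. Its nullity is zero by Lemma \ref{lem:basic}, and (\ref{eq:count}) applies.
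\end{proof}

\begin{prop}\label{prop:analytic}
Let $U\subset\C$ be open and connected. Let $T(\zeta)\in\M$, $\zeta\in U$, be a norm holomorphic family of operators from $PW_S$ to $\ell^2(\Gamma,\C^N)$. For every $\zeta_0\in U$ and $\varepsilon>0$, the set
\begin{displaymath}
\{\zeta\in U:\nu(T(\zeta))\ge\nu(T(\zeta_0))+2\varepsilon\}
\end{displaymath}
has no accumulation point in $U$.
\end{prop}
\begin{proof}
Put $T_0=T(\zeta_0)$. Let $P$ be the spectral projection of $|T_0|$ on $[c,\infty)$, with $c>0$ so small that $\tau(P)\ge D(S)-\nu(T_0)-\varepsilon$. In the algebra $P\M P$ define
\begin{displaymath}
A(\zeta)=(PT_0^*T_0P)^{-1}PT_0^*T(\zeta)P,\qquad h(\zeta)=\tau(\log|A(\zeta)|).
\end{displaymath}
Then $h(\zeta_0)=0$. The function $h$ is subharmonic \cite{Brown}. Indeed it is the decreasing limit of $\frac12\tau(\log(A^*A+\delta))$ as $\delta\downarrow0$, and
\begin{displaymath}
\partial_{\bar\zeta}\partial_\zeta\,\tau(\log(A^*A+\delta))=\delta\,\tau\big((A^*A+\delta)^{-1}A'^*(AA^*+\delta)^{-1}A'\big)\ge0 .
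\end{displaymath}

Let $\zeta_1$ belong to the set in the statement. The projection $P_1$ on $\mathrm{Ran}\,P\cap\ker T(\zeta_1)$ has trace at least $\varepsilon$, and $\|A(\zeta)P_1\|\le C|\zeta-\zeta_1|$ near $\zeta_1$. So the range of $P_1$ meets trivially the spectral subspace of $|A(\zeta)|$ for $(C|\zeta-\zeta_1|,\infty)$. The complementary spectral projection therefore has trace at least $\varepsilon$, and
\begin{displaymath}
h(\zeta)\le\varepsilon\log|\zeta-\zeta_1|+O(1).
\end{displaymath}
Hence the locally finite measure $\frac1{2\pi}\Delta h$ has an atom of mass at least $\varepsilon$ at $\zeta_1$. Such atoms cannot accumulate in $U$.
\end{proof}

\subsection{From small nullity to frames}

Zero nullity only expresses almost sure uniqueness. The next theorem turns it into stability for an individual map, and it tolerates a fixed positive error.

\begin{theo}\label{teo:gap}
Let $S$ and $S'$ be compact, with $S$ contained in the interior of $S'$. There is $\eta=\eta(S,S')>0$ with the following property, for all $\lambda>0$ and all maps $w$. If $\nu_{S'}(\lambda,\mu)<\eta$ for every invariant probability measure $\mu$ on the hull of $w$, then $\G(w)$ is a frame for $PW_S$.
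\end{theo}
\begin{proof}
Choose $\varepsilon,R>0$ with $S+B_{2\varepsilon}\subset S'\subset B_R$. Fix a Schwartz function $\chi$ with spectrum in $B_\varepsilon$ and $\chi(0)=1$. Suppose that $T=T_{\lambda,w}$ is not bounded below on $PW_S$.

We first find a bounded function to which no cell responds, by Beurling's method of weak limits \cite{Beurling,OU2}. Take unit vectors $g_j\in PW_S$ with $\|Tg_j\|\to0$, and put $g_{j,y}=g_j\,\chi(\cdot-y)$ for $y\in\R^2$. With supremum norms taken on $\R^2$,
\begin{displaymath}
\int\|Tg_{j,y}\|^2dy\le e^{2\varepsilon\lambda}\|\chi\|^2\|Tg_j\|^2,\qquad\int\|g_{j,y}\|_\infty^2dy\ge\|g_j\|^2=1 .
\end{displaymath}
So there are $y_j$ with $\|Tg_{j,y_j}\|/\|g_{j,y_j}\|_\infty\to0$. Normalize $g_{j,y_j}$ in the supremum norm. Translate it, together with $w$, by a lattice vector, so that its maximum modulus is attained in $Q$. The resulting functions are bounded by $e^{R|\mathrm{Im}\,x|}$ on $\C^2$. Along a subsequence they converge locally uniformly to a function $F$, while the translates of $w$ converge to a map $w'$. The function $F$ has spectrum in $S+B_\varepsilon$, vanishes on $X=X_\lambda(w')$, and satisfies $\|F\|_\infty=|F(x_0)|=1$ for some $x_0\in\R^2$.

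We next multiply $F$ by many functions. For $m\ge1$ let $V_m$ consist of the functions
\begin{displaymath}
G(x)=F(x)\chi(y)^mP(y),\qquad y=\frac{x-x_0}m,
\end{displaymath}
where $P$ is a polynomial of degree less than $m$ in each variable. As a function of $x$, the factor $\chi(y)^mP(y)$ is a Schwartz function with spectrum in $B_\varepsilon$. Thus $V_m\subset\K_{S'}(X)$ and $\dim V_m=m^2$.

Normalize $P$ so that its largest coefficient has modulus one. By Mahler's inequality \cite{Mahler}, the mean of $\log|P|$ on $\T^2$ is then at least $-m\log4$. The mean of $\log|F(x_0+my)\chi(y)^m|$ on $\T^2$ is at least its value at $y=0$, which is zero. Hence $|G(x_0+my)|\ge4^{-m}$ for some $y\in\T^2$, and (\ref{eq:growth}) gives
\begin{displaymath}
\|G\|\ge C_1^{-m},
\end{displaymath}
with $C_1\ge1$ depending only on $R$. For real $y$ with $|y|\ge1$ we have $|P(y)|\le m^2|y|^{2m}$ and $|\chi(y)|\le C|y|^{-4}$. So for $A\ge1$
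\begin{displaymath}
\int_{|x-x_0|>Am}|G|^2dx\le\pi m^6C^{2m}A^{2-4m}\le(C_2/A)^{2m},
\end{displaymath}
with $C_2\ge1$ depending only on $\chi$. Take $A=2C_1C_2$. Every $G\in V_m$ then has at least three quarters of its squared norm in $x_0+B_{Am}$. Summing over an orthonormal basis of $V_m$, we obtain for the kernel of $\K_{S'}(X)$
\begin{equation}\label{eq:many}
\int_{x_0+B_{Am}}K_X(x)dx\ge\frac34m^2 .
\end{equation}

Finally let $\mu_m$ be the average of the point masses at $w'_{q+\cdot}$, over those $q\in\Gamma$ for which $q+Q$ meets $x_0+B_{Am}$. The number of these $q$ is asymptotic to $\rho\pi A^2m^2$. Any weak limit point $\mu$ of the $\mu_m$ is an invariant probability measure on the hull of $w$. By (\ref{eq:many}) and the upper semicontinuity of $\kappa_{S'}$, we have $\nu_{S'}(\lambda,\mu)\ge3/(4\pi A^2)$. This number is the required $\eta$.
\end{proof}

\subsection{Linear maps and Birkhoff interpolation}

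For $k=(k_1,k_2)\in\R^2$ write $k^\pm=k_1\pm ik_2$, so that $k\cdot e(u)=\frac12(k^-u+k^+u^{-1})$.

\begin{defi}\label{def:adm}
A vector $\beta\in\R^2$ is admissible if
\begin{itemize}
\item[i)] $\beta\cdot q\notin2\pi\Z$ for every $q\in\Gamma\setminus\{0\}$;
\item[ii)] $\beta^-$ is transcendental over the field generated by $\{\gamma^-:\gamma\in\Gamma^*\}$.
\end{itemize}
We denote by $\mu_\beta$ the law of the linear map $w_q=e^{i(\omega+\beta\cdot q)}$, with $\omega$ uniform in $[0,2\pi)$.
\end{defi}

On any circle, all but countably many vectors are admissible. The second condition is used only in the following lemma. The last step of its proof is the classical Rolle argument for Birkhoff interpolation \cite{AS}.

\begin{lem}\label{lem:birkhoff}
Let $\beta$ be admissible and $\xi\in\R^2$. Let $G_0,\dots,G_{b-1}\subset\Gamma^*$ be finite sets whose cardinalities $n_m$ satisfy
\begin{equation}\label{eq:polya}
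n_m+\dots+n_{b-1}\le N(b-m),\qquad0\le m<b.
\end{equation}
Then no nontrivial linear combination of the functions
\begin{displaymath}
u^{Nm}\exp\big((\xi+m\beta+\gamma)^-u\big),\qquad0\le m<b,\quad\gamma\in G_m,
\end{displaymath}
is $O(u^{Nb})$ at $u=0$.
\end{lem}
\begin{proof}
The common factor $e^{\xi^-u}$ can be dropped. By enlarging $G_0$ we may assume that $\sum n_m=Nb$. Then (\ref{eq:polya}) gives
\begin{displaymath}
Z_m:=n_0+\dots+n_m-Nm\ge N,\qquad0\le m<b.
\end{displaymath}
Let $\Delta(y)$ be the determinant of the first $Nb$ Taylor coefficients of the functions $u^{Nm}e^{(my+\gamma^-)u}$. It is a polynomial in $y$ over the field in Definition \ref{def:adm}. To obtain $\Delta(\beta^-)\ne0$ it is therefore enough to show that $\Delta(y)\ne0$ for large $y$.

Put $u=x/y$. For each $m$, replace the functions $e^{\gamma^-x/y}$, $\gamma\in G_m$, by the successive divided differences of $t\mapsto e^{tx}$ at the distinct nodes $\gamma^-/y$. This does not change their span, and the new functions tend to $x^j/j!$, $0\le j<n_m$, as $y\to\infty$. So it suffices to prove that the corresponding determinant for the functions $x^{Nm+j}e^{mx}$ is nonzero.

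For a polynomial $p$, the value at $x=0$ of $p(\frac d{dx})(x^le^{mx})$ is $p^{(l)}(m)$. If the determinant vanished, there would be a real polynomial $p\ne0$ of degree less than $Nb$ with
\begin{displaymath}
p^{(Nm+j)}(m)=0,\qquad0\le m<b,\quad0\le j<n_m .
\end{displaymath}
We claim that $p^{(Nm)}$ has at least $Z_m$ zeros in $[0,m]$, counted with multiplicity. This is clear for $m=0$. If it holds for $m$, then Rolle's theorem gives $Z_m-N$ zeros of $p^{(N(m+1))}$ in $[0,m]$, and there are $n_{m+1}$ more at $m+1$. This proves the claim. Now choose $m$ with $Nm\le\deg p<N(m+1)$. Then $p^{(Nm)}$ is a nonzero polynomial of degree less than $N$ with at least $N$ zeros, which is impossible.
\end{proof}

For the linear map, we separate the two terms of $k\cdot e(u)$. Given $s,s'\in\C$, define for $q\in\Gamma$ and $u^N=e^{i(\omega+\beta\cdot q)}$
\begin{displaymath}
T_\omega(s,s')g(q,u)=\frac1{2\pi}\int_S\hat g(k)\,e^{ik\cdot q}\exp\big(sk^-u+s'k^+u^{-1}\big)dk .
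\end{displaymath}
By Lemma \ref{lem:basic} i), this is an entire family in $\M$. Call $\nu(s,s')$ its nullity, so that $\nu_S(\lambda,\mu_\beta)=\nu(\lambda/2,\lambda/2)$. When $s'=0$ only nonnegative powers of $u$ appear, and the operator becomes triangular.

\begin{prop}\label{prop:triangular}
If $\beta$ is admissible and $D(S)<N\rho$, then $\nu(s,0)=0$ for all sufficiently small $s>0$.
\end{prop}
\begin{proof}
Let $S\subset B_R$. It is enough to show that a square integrable family $g_\omega\in\ker T_\omega(s,0)$ must vanish. Write $\hat g_\omega=\sum_me^{im\omega}g_m$, with $\sum_m\|g_m\|^2<\infty$. For fixed $q$, substitute $e^{i\omega}=u^Ne^{-i\beta\cdot q}$ and take the Fourier coefficient of $u^j$. This gives
\begin{displaymath}
\sum_{Nm\le j}\int_Sg_m(k)\,e^{i(k-m\beta)\cdot q}\,\frac{(sk^-)^{j-Nm}}{(j-Nm)!}\,dk=0,\qquad j\in\Z,\ q\in\Gamma,
\end{displaymath}
with absolute convergence. Put $S_m=S\cap(\xi+m\beta+\Gamma^*)$. By periodization, for almost every $\xi$ the numbers $g_m(k)$, $m\in\Z$, $k\in S_m$, are square summable and satisfy
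\begin{equation}\label{eq:fibre}
\sum_{Nm\le j}\ \sum_{k\in S_m}\frac{(sk^-)^{j-Nm}}{(j-Nm)!}\,g_m(k)=0,\qquad j\in\Z .
\end{equation}

We cut this system into finite blocks. Let $n_m=\#S_m$. By Definition \ref{def:adm} i), translation by $\beta$ on $\R^2/\Gamma^*$ is uniquely ergodic. Apply this to the periodization of a compactly supported continuous majorant of $1_S$ with integral less than $4\pi^2N\rho$. We obtain an integer $L$, independent of $\xi$, such that any $L$ consecutive $n_m$ have sum at most $NL$.

Define $W:\Z\to\Z$ by $W(0)=0$ and $W(m+1)-W(m)=n_m-N$, so that $W(m+L)\le W(m)$. Call $a$ a record if $W(a)\le W(m)$ for all $m\le a$. A minimum point of $W$ on any $L$ consecutive integers is a record. So the records cut $\Z$ into intervals $[a,b)$ of length at most $L$, and on each of them
\begin{equation}\label{eq:block}
n_m+\dots+n_{b-1}\le N(b-m),\qquad a\le m<b .
\end{equation}

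Let $a(m)$ be the largest record not exceeding $m$, and let $a_j=a(\lfloor j/N\rfloor)$. The sequence $y_{m,k}=s^{N(a(m)-m)}g_m(k)$ is still square summable. Multiplying (\ref{eq:fibre}) by $s^{Na_j-j}$ we get
\begin{equation}\label{eq:scaled}
\sum_{Nm\le j}\ \sum_{k\in S_m}s^{N(a_j-a(m))}\,\frac{(k^-)^{j-Nm}}{(j-Nm)!}\,y_{m,k}=0 .
\end{equation}
The terms with $a_j=a(m)$ form a block diagonal matrix that does not depend on $s$. The block of $[a,b)$ consists of the first $N(b-a)$ Taylor coefficients of the functions $u^{N(m-a)}e^{k^-u}$. It is injective by (\ref{eq:block}) and Lemma \ref{lem:birkhoff}.

The blocks have a common lower bound $c_0>0$, independent of $\xi$. Indeed we can write $k=\xi'+(m-a)\beta+\gamma$, where $\xi'$ lies in a fixed compact set and $\gamma$ in a fixed finite subset of $\Gamma^*$. So only finitely many lists $G_0,\dots,G_{b-a-1}$ occur, and for each list the matrix is continuous and injective for every $\xi'$.

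For $s\le1$ the other entries of (\ref{eq:scaled}) have absolute row sums at most $s^NNLe^R$ and absolute column sums at most $s^Ne^R$. By Schur's test they form an operator of norm at most $s^N\sqrt{NL}\,e^R$. When this is less than $c_0$, we conclude that $y=0$.
\end{proof}

\begin{theo}\label{teo:linear}
Let $\beta$ be admissible, let $S$ be compact with $D(S)<N\rho$, and let $\eta>0$. Then each bounded interval contains only finitely many $\lambda>0$ with $\nu_S(\lambda,\mu_\beta)\ge\eta$.
\end{theo}
\begin{proof}
The operators $T_\omega(se^{i\alpha},s'e^{-i\alpha})$ and $T_{\omega+N\alpha}(s,s')$ have the same kernel for real $\alpha$. So $\zeta\mapsto\nu(s\zeta,s'/\zeta)$ is constant on each circle centered at the origin. By Proposition \ref{prop:analytic} its value on one circle cannot exceed its value on another, so it is constant on $\C\setminus\{0\}$. With $s$ as in Proposition \ref{prop:triangular}, this gives
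\begin{displaymath}
\nu_S(\lambda,\mu_\beta)=\nu\left(s,\frac{\lambda^2}{4s}\right),\qquad\lambda\ne0 .
\end{displaymath}
The right hand side is the nullity of an entire family in $\lambda$, and it vanishes at $\lambda=0$. A second application of Proposition \ref{prop:analytic} completes the proof.
\end{proof}

\section{Frames in the primary visual cortex}\label{sec:V1}

Measured OPM are aperiodic, have pinwheels, and have a power spectrum concentrated near a circle of some radius $\Omega$ \cite{NW}. They are modeled both by finite sums of plane waves \cite{Kaschube} and by continuous superpositions with random phases \cite{BCSS}. We consider the two descriptions in turn.

\subsection{Quasi-periodic orientation maps}

\begin{defi}\label{def:nonres}
The vectors $\beta_1,\dots,\beta_n\in\R^2$ are nonresonant if $\sum_am_a\beta_a\notin\Gamma^*$ for every $m\in\Z^n\setminus\{0\}$.
\end{defi}

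\begin{lem}\label{lem:ue}
Let $\beta_1,\dots,\beta_n$ be nonresonant, let $Z\ne0$ be a trigonometric polynomial in $n$ variables, and put
\begin{displaymath}
z_\phi(q)=Z(\beta_1\cdot q+\phi_1,\dots,\beta_n\cdot q+\phi_n).
\end{displaymath}
Let $\mu$ be the law of $(z_\phi(q)/|z_\phi(q)|)_{q\in\Gamma}$ for independent uniform phases $\phi_a$. Then, for every $\phi$ and every map $w$ of $z_\phi$, the only invariant probability measure on the hull of $w$ is $\mu$.
\end{lem}
\begin{proof}
The pairs $(\phi,w)$ such that $w$ is a map of $z_\phi$ form a compact $\Gamma$-space $Y$, whose projection to $\T^\Gamma$ contains the hull. An invariant measure on the hull lifts to $Y$, and averaging over $\Gamma$ makes the lift invariant. By nonresonance, the marginal of the lift on the phases is Haar measure. Since $Z\ne0$ almost everywhere, almost every $\phi$ determines $w$.
\end{proof}

We can now prove the main result.

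\begin{theo}\label{teo:main}
Let $\beta_1,\dots,\beta_n$ be nonresonant, with $\beta_1$ admissible, and let $H$ be a trigonometric polynomial in $n-1$ variables. For $t>0$ consider the fields
\begin{equation}\label{eq:planform}
z_{t,\phi}(q)=t\,e^{i(\beta_1\cdot q+\phi_1)}+H(\beta_2\cdot q+\phi_2,\dots,\beta_n\cdot q+\phi_n).
\end{equation}
Call $(\lambda,t)$ stable for $S$ if $\G(w)$ is a frame for $PW_S$ for every $\sigma>0$, every $\phi$ and every map $w$ of $z_{t,\phi}$.
\begin{itemize}
\item[i)] Let $S$ be compact with $|S|<4\pi^2N\rho$. There is a set $E_S\subset(0,\infty)$, finite in each bounded interval, such that for every positive $\lambda\notin E_S$ the pair $(\lambda,t)$ is stable for $S$ for all but finitely many $t>0$.
\item[ii)] There is a countable set $E$ such that, for every positive $\lambda\notin E$ and all but countably many $t>0$, the pair $(\lambda,t)$ is stable for all compact sets $S$ with $|S|<4\pi^2N\rho$ simultaneously.
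\item[iii)] If $|S|>4\pi^2N\rho$, no map on $\Gamma$ gives a frame for $PW_S$.
\end{itemize}
\end{theo}
\begin{proof}
Choose a compact neighborhood $S'$ of $S$ with $D(S')<N\rho$, and let $\eta=\eta(S,S')$ be given by Theorem \ref{teo:gap}. By Theorem \ref{teo:linear}, the set
\begin{displaymath}
E_S=\{\lambda>0:\nu_{S'}(\lambda,\mu_{\beta_1})\ge\eta/4\}
\end{displaymath}
is finite in each bounded interval. Fix $\lambda\notin E_S$. Let $\mu_t$ be the measure that Lemma \ref{lem:ue} associates with (\ref{eq:planform}), and put $\nu(t)=\nu_{S'}(\lambda,\mu_t)$. By that lemma and Theorem \ref{teo:gap}, it suffices to show that $\nu(t)<\eta$ for all but finitely many $t$. This is immediate if $H=0$, so assume $H\ne0$.

As $t\to\infty$, $\mu_t$ converges weakly to $\mu_{\beta_1}$. By Lemma \ref{lem:usc} there is $t_0$ with $\nu(t)<\eta/4$ for all $t\ge t_0$.

To reach smaller $t$ we continue analytically. The pinwheels produce branch points arbitrarily close to the real axis, so we first discard a few sites. Write
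\begin{displaymath}
z_{t,\phi}(q)=e^{i(\beta_1\cdot q+\phi_1)}(t+b_q).
\end{displaymath}
The sequence $b_q$ is bounded, stationary and independent of $t$. Since $H\ne0$ almost everywhere and $\phi_1$ is uniform, $\mathrm{Im}\,b_0\ne0$ almost surely. Choose $\delta>0$ with
\begin{displaymath}
N\rho\,\mathbb P(|\mathrm{Im}\,b_0|<2\delta)<\eta/4,
\end{displaymath}
and discard the sites with $|\mathrm{Im}\,b_q|<2\delta$. At the remaining sites, the roots of $u^N=w_q$ are
\begin{displaymath}
u(t)=u_0\exp\left(\frac{\mathrm{Log}(t+b_q)-\mathrm{Log}(t+\bar b_q)}{2N}\right),\qquad u_0^N=e^{i(\beta_1\cdot q+\phi_1)},
\end{displaymath}
with the principal logarithm. The functions $u(t)^{\pm1}$ are holomorphic in the strip $|\mathrm{Im}\,t|<\delta$, and locally bounded there uniformly in $q$ and $\phi$. By Lemma \ref{lem:basic}, sampling at the points $q-i\lambda e(u(t))$ defines a holomorphic family $\widetilde T(t)$ on the strip.

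By (\ref{eq:count}) we have $\nu(\widetilde T(t_0))<\eta/2$, and $\nu(t)\le\nu(\widetilde T(t))$ for all $t>0$. By Proposition \ref{prop:analytic}, $\nu(\widetilde T(t))\ge\eta$ holds for only finitely many $t\in[0,t_0]$. This proves i).

Every compact set with $|S|<4\pi^2N\rho$ is contained in a finite union of closed squares with rational vertices that satisfies the same inequality. There are countably many such unions, so ii) follows from i). Part iii) is Corollary \ref{cor:landau}.
\end{proof}

\begin{rem}\label{rem:example}
The theorem applies to the monochromatic fields $\sum_ac_ae^{i(\beta_a\cdot q+\phi_a)}$, $|\beta_a|=\Omega$, with $t=c_1$. For every $\Omega>0$ its arithmetic hypotheses hold for almost all directions. For an explicit case take $\Gamma=2\pi\Z^2$, a transcendental $\Omega$, a power of two $n\ge8$, and
\begin{displaymath}
\beta_a=\pm\Omega\left(\cos\frac{\pi a}n,\sin\frac{\pi a}n\right),\qquad a=1,\dots,n,
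\end{displaymath}
with arbitrary signs. The hypotheses hold because the numbers $e^{i\pi a/n}$ are algebraic and linearly independent over $\mathbb Q$, and $\tan(\pi/n)$ is irrational.
\end{rem}

\subsection{The random phase model}

\paragraph{Statement of the model}

Fix $\Omega>0$ and put $\beta(\varphi)=\Omega(\cos\varphi,\sin\varphi)$. For each $n$ choose angles $\varphi_1,\dots,\varphi_n\in[0,\pi]$, depending on $n$, such that the vectors $\beta(\varphi_a)$ are nonresonant. Assume that the angles become equidistributed as $n\to\infty$. The normalized Riemann sums of the field used in \cite{BCSS} are
\begin{equation}\label{eq:riemann}
z_n(q)=\frac1{\sqrt n}\sum_{a=1}^ne^{2i\varphi_a}\cos\big(\beta(\varphi_a)\cdot q+\phi_a\big).
\end{equation}
For independent uniform phases, the central limit theorem shows that the finite dimensional laws of $z_n$ converge to those of a centered stationary Gaussian field $z_\infty$. We take this field as the meaning of the white noise integral in \cite{BCSS}. The variance of $\mathrm{Re}\sum_j\bar c_jz_\infty(q_j)$ is
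\begin{equation}\label{eq:variance}
\frac1{2\pi}\int_0^\pi\Big|\sum_j\mathrm{Re}(\bar c_je^{2i\varphi})\,e^{i\beta(\varphi)\cdot q_j}\Big|^2d\varphi .
\end{equation}
Let $\mu^{(n)}$ and $\mu^{(\infty)}$ be the laws of the maps of $z_n$ and $z_\infty$.

There is now no free amplitude. We continue instead to imaginary tuning $\lambda=it$, where the sampling set $X_{it}(w)=\{q+te(u)\}$ lies in $\R^2$.

\begin{lem}\label{lem:gauss}
The measure $\mu^{(\infty)}$ is ergodic and has full support in $\T^\Gamma$. Under this measure, $X_{it}(w)$ converges in law as $t\to+\infty$ to the Poisson process of intensity $N\rho$.
\end{lem}
\begin{proof}
By (\ref{eq:variance}), the law of $z_\infty(0)$ is rotation invariant. The covariances between $z_\infty(0)$ and $z_\infty(q)$ are oscillatory integrals that tend to zero as $|q|\to\infty$. So the field is mixing, and in particular ergodic.

The variance (\ref{eq:variance}) is positive for distinct $q_j$ and nonzero $c_j$. Otherwise the sum inside the modulus, as a holomorphic function of $u=e^{i\varphi}$, would vanish on $\C\setminus\{0\}$. Its terms are nonzero Laurent polynomials multiplied by $\exp(\frac{i\Omega}2(q_j^-u+q_j^+u^{-1}))$. Along a ray where the numbers $\mathrm{Re}(iq_j^-u)$ are distinct, one term dominates at infinity, which is a contradiction. Thus all finite dimensional laws are nondegenerate, and the support is full.

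For fixed $r$, the covariance matrices at $r$ distinct lattice points are uniformly positive definite. Indeed any sequence of such tuples has a subsequence along which each difference $q_i-q_j$ is constant or tends to infinity, and the limit matrix is block diagonal with nondegenerate blocks. Hence the density of $(w_{q_1},\dots,w_{q_r})$ with respect to Haar measure is bounded by a constant depending only on $r$. It tends uniformly to $1$ when all mutual distances tend to infinity.

Let $h_1,\dots,h_r\ge0$ be continuous with compact support, and put
\begin{displaymath}
Y_{j,q}=\sum_{u^N=w_q}h_j(q+te(u)),\qquad m_{j,q}=\E Y_{j,q}=\frac N{2\pi}\int_0^{2\pi}h_j\big(q+te(e^{i\theta})\big)d\theta .
\end{displaymath}
Then $m_{j,q}=O(1/t)$ uniformly in $q$. Expanding circles become equidistributed modulo $\Gamma$, since their nonconstant Fourier coefficients $J_0(t|\gamma|)$ tend to zero. So $\sum_qm_{j,q}\to N\rho\int h_j$.

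For large $t$, two points coming from the same site cannot both lie in the union of the supports. The $r$-th factorial moment measure of $X_{it}(w)$, tested on $h_1\otimes\dots\otimes h_r$, is then the sum of $\E\prod_jY_{j,q_j}$ over distinct $q_1,\dots,q_r$. For fixed $L\ge1$, the tuples with two sites at distance at most $L$ contribute $O(L^2/t)$, both to this sum and to $\prod_j\sum_qm_{j,q}$. For the other tuples, $\E\prod_jY_{j,q_j}=(1+o(1))\prod_jm_{j,q_j}$ as $L\to\infty$, uniformly in $t$ and in the tuple. So the factorial moments converge to $\prod_j(N\rho\int h_j)$. These are the factorial moments of the Poisson process, and the method of moments \cite{DVJ} gives convergence in law.
\end{proof}

Completeness of Poisson samples in the Bargmann space is studied in \cite{CLP}. We need the following version, whose final estimate follows the argument of Nitzan and Olevskii \cite{NO} for uniformly minimal systems.

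\begin{lem}\label{lem:poisson}
Let $S$ be compact and let $\Pi$ be a Poisson process of intensity $\alpha>D(S)$. Then $\K_S(\Pi)=\{0\}$ almost surely.
\end{lem}
\begin{proof}
Otherwise $\K_S(\Pi)\ne\{0\}$ almost surely, by ergodicity. Then $K_\Pi>0$ almost everywhere, so $K_\Pi(0)>0$ almost surely. By Mecke's formula \cite{DVJ}, the process
\begin{displaymath}
\Pi_\delta=\{y\in\Pi:K_{\Pi\setminus\{y\}}(y)\ge\delta^2\}
\end{displaymath}
has intensity $\alpha\,\mathbb P(K_\Pi(0)\ge\delta^2)$, which tends to $\alpha$ as $\delta\to0$.

Let $Y=\Pi_\delta\cap B_r$. For $y\in Y$ there is $h_y\in PW_S$ of norm at most $1/\delta$ that equals $1$ at $y$ and $0$ on the rest of $Y$. Let $V$ be the span of the reproducing kernels $k_y$ of $PW_S$, $y\in Y$. By projecting we may assume $h_y\in V$. The diagonal of the reproducing kernel of $V$ is then $\sum_yh_y\overline{k_y}$. It is at most $D(S)$ and has integral $\#Y$. Splitting this integral at the boundary of $B_{r+L}$ gives
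\begin{displaymath}
\#Y\le D(S)\,|B_{r+L}|+\frac{\#Y}\delta\,\|k_0\|_{L^2(|x|>L)} .
\end{displaymath}
Take expectations and divide by $|B_r|$. Letting $r\to\infty$, then $L\to\infty$, then $\delta\to0$, we obtain $\alpha\le D(S)$, a contradiction.
\end{proof}

\begin{theo}\label{teo:random}
Let $S$ be compact with $|S|<4\pi^2N\rho$, and let $z_n$, $z_\infty$ be as above.
\begin{itemize}
\item[i)] For every $\lambda>0$ outside a set that is finite in each bounded interval, there is $n_0$ with the following property. For $n\ge n_0$ and for all phases, every map of $z_n$ gives a frame for $PW_S$.
\item[ii)] For every $\lambda>0$ outside a countable set, almost surely no nonzero $f\in PW_S$ is orthogonal to all the cells of the map of $z_\infty$.
\item[iii)] Suppose that $N+1$ distinct interior points of $S$ are congruent modulo $\Gamma^*$. Then, for every $\lambda>0$, the map of $z_\infty$ almost surely does not give a frame for $PW_S$.
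\end{itemize}
\end{theo}
\begin{proof}
Choose $S'$ and $\eta$ as in the proof of Theorem \ref{teo:main}. By Lemmas \ref{lem:gauss}, \ref{lem:poisson} and \ref{lem:usc}, $\nu_{S'}(it,\mu^{(\infty)})\to0$ as $t\to+\infty$. The family $T_{\lambda,w}$ is entire in $\lambda$. By Proposition \ref{prop:analytic}, for each $\varepsilon>0$ the set
\begin{displaymath}
\Lambda_\varepsilon=\{\lambda\in\C:\nu_{S'}(\lambda,\mu^{(\infty)})\ge\varepsilon\}
\end{displaymath}
has no accumulation point. The nullity vanishes outside the countable set $\bigcup_j\Lambda_{1/j}$, which proves ii).

Since $z_\infty(q)\ne0$ almost surely, $\mu^{(n)}$ converges weakly to $\mu^{(\infty)}$. For positive $\lambda\notin\Lambda_\eta$, Lemma \ref{lem:usc} gives $\nu_{S'}(\lambda,\mu^{(n)})<\eta$ for all large $n$. So i) follows from Lemma \ref{lem:ue} and Theorem \ref{teo:gap}.

For iii), ergodicity and full support imply that the hull is almost surely all of $\T^\Gamma$. By Lemma \ref{lem:basic} it is enough to show that the constant map $w=1$ does not give a frame. Take a disc $U$ and distinct $\gamma_0,\dots,\gamma_N\in\Gamma^*$ with $U+\gamma_j\subset S$. The $N$ equations $\sum_jc_je^{\lambda\gamma_j\cdot e(u)}=0$, $u^N=1$, have a nonzero solution. For any nonzero $g_0\in PW_U$, the function $g_0(x)\sum_jc_je^{i\gamma_j\cdot x}$ is a nonzero element of $PW_S$ that vanishes on $X_\lambda(1)$.
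\end{proof}

\paragraph{Comparison with the coverage principle}

The quality of the cortical representation is often related to the ratio between the column spacing $2\pi/\Omega$ and the receptive field size $\sigma$ \cite{Swindale,B26}. In the computations of \cite{B21}, a larger spacing slowed the reconstruction, but the error kept decreasing. Theorems \ref{teo:main} and \ref{teo:random} agree with this observation, since their hypotheses contain no inequality between $\Omega$ and $\sigma$. For the maps and parameters that they cover, this ratio can affect the frame bounds, but the existence of a frame is decided by the density of cells.

\section{Conclusions}

Under the arithmetic conditions of Theorem \ref{teo:main}, and outside its countable exceptional sets, a quasi-periodic orientation map turns any lattice of cells into a universal system of stable sampling. The density threshold is Landau's, and no other map can improve it. This gives a precise form to the analogy between OPM and quasicrystals suggested in \cite{B21}. For the random phase model and generic tuning, the Gaussian field retains uniqueness, but for sufficiently aliased spectra it loses stability, because it contains arbitrarily large patches of nearly constant orientation on the lattice. Its fine nonresonant discretizations are stable for each fixed subcritical spectrum.

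Three questions are left open. We have not shown that the exceptional sets are empty, so the results do not certify a prescribed numerical value of the tuning or of the amplitude. The lower frame bounds come from compactness and are not estimated. Finally, the critical case $|S|=4\pi^2N\rho$ is not decided.

\end{document}
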